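\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ad}{{\rm ad}\,}
\newcommand{\g}{{\mathfrak g}}
\newcommand{\gc}{{\mathfrak g}_{\mathbb C}}
\newcommand{\F}{{\cal F}}

\title{\large Strong Stabilizability of Undamped Flexible Structures\\ by Memoryless Time-Varying Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
We determine when an undamped structure with infinitely many modes can be strongly stabilized by a feedback $u=K(t)y$, which uses no observer and no controller state. The generator is assumed to be skew-adjoint with compact inverse. There are finitely many bounded inputs and finitely many admissible outputs. No collocation, spectral gap or non-resonance condition is imposed.
Outside one exceptional class, a stabilizing gain exists if and only if every mode is controllable and observable. The gain can then be taken smooth and arbitrarily small, with energy overshoot arbitrarily close to one.
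The exceptional class consists of Hamiltonian systems with one input and one output. For these, we express the infimum of the overshoot through the ratios of the modal output and input coefficients, and this gives a necessary and sufficient condition for stabilizability.
The results solve the strong output stabilization problem for a hinged beam with a shaker and strain gauges. If the shaker divides the beam in an irrational ratio, then its displacement and one arbitrarily placed gauge suffice, although no Galerkin approximation of the beam can be stabilized by such a feedback. The gains depend on the exact model, and no decay rate is obtained.
\end{abstract}

\section{Introduction}
Vibrations of an undamped structure are usually suppressed in one of two ways. If velocities are measured at the actuators, the plant is passive and a constant output gain dissipates energy, see~\cite{CW}. If only displacements or strains are available, one reconstructs the state with an observer. An observer based on finitely many modes can destabilize the remaining ones~\cite{Balas}. General results for undamped plants therefore use controllers that contain a copy of the partial differential equation; see~\cite{FP} for a recent treatment.

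Zuyev and Kalosha~\cite{ZK21} considered a hinged beam driven by a shaker and piezoelectric actuators, with the shaker displacement and several strains as the output. They constructed Luenberger observers for its Galerkin approximations and left the output stabilization problem open. A stabilizing state feedback for this model is given in~\cite{KZ}. Infinite-dimensional observers and their convergence rates were studied later in~\cite{ZK23,ZK24}.

One may ask whether an observer is needed at all. Brockett~\cite{Brockett} posed the problem of stabilizing a finite-dimensional linear system by a feedback
\begin{equation}\label{fb}
u(t)=K(t)y(t),
\end{equation}
and solutions for various classes of systems can be found in~\cite{Leonov,MA,Sun}. For an undamped mechanical system with finitely many degrees of freedom and position measurements, the answer is negative, because the closed-loop flow preserves phase volume for every $K(t)$. The same obstruction appears in the work of Caiado and Sarychev~\cite{CS}, which is the closest infinite-dimensional study known to us. They obtain asymptotic stability of a damped string under a time-varying position feedback, but only Lyapunov stability of an undamped one.

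We show that this obstruction disappears when there are infinitely many modes. A contraction of the low modes can be compensated by an arbitrarily weak expansion of many high modes, and these are contracted in their turn. We treat all systems with a skew-adjoint generator having compact inverse, finitely many bounded inputs, and finitely many admissible outputs. Theorem~1 states that such a system is strongly stabilizable by~\eqref{fb} exactly when all its modes are controllable and observable, unless it is a Hamiltonian system with one input and one output. In that remaining case, the flow preserves a symplectic form. Theorem~2 gives the exact criterion for this case, together with the infimum of the energy overshoot. Theorem~3 applies these results to the model of~\cite{ZK21}.

Several tools are borrowed. Recurrence, resonant averaging and closed Lie algebras are used for bilinear Schr\"odinger equations in~\cite{Chambrion,BCS,Keyl}. The propagators there are unitary and are approximated in the strong topology. We need non-unitary propagators, approximated in the operator norm at all times. The alternative between special linear and symplectic algebras in the presence of a rank-one element is classical in finite dimensions~\cite{GQS}, and we prove the version we need directly. The density of traceless finite-rank operators among compact operators is also well known, cf.~\cite{Harpe}.

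Sections~2 and~3 recall the beam model and establish the required properties of its modes. The general class of systems is introduced in section~4. In section~5, we show that the motions produced by small gains are described by a Lie algebra, which is studied in section~6. The main theorems are proved in section~7 and applied to the beam in section~8.

\section{Model of a beam with a shaker and strain gauges}
Following~\cite{ZK21}, let $w(x,t)$ be the deflection of a homogeneous beam of length $l$, linear density $\rho>0$ and bending stiffness $EI>0$. A shaker of mass $m>0$ and stiffness $\varkappa>0$ is attached at $l_0\in(0,l)$. The equations of motion are
\begin{equation}\label{beam}
\begin{gathered}
\rho\ddot w+EIw''''=\sum_{i=1}^k\psi_i''(x)u_i,\quad x\in(0,l)\setminus\{l_0\},\\
w=w''=0\quad\text{at }x=0\text{ and }x=l,\\
(m\ddot w+\varkappa w)|_{x=l_0}=EI\left(w'''|_{x=l_0-0}-w'''|_{x=l_0+0}\right)+u_0,
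\end{gathered}
\end{equation}
where $w$, $w'$, $w''$ are continuous at $l_0$. Here $u_0$ is the shaker force, and $u_1,\dots,u_k$ are the inputs of $k\ge0$ piezoelectric actuators. Their shape functions $\psi_i\in H^2(0,l)$ are linearly independent and vanish near $0$, $l_0$ and $l$. The output consists of the shaker displacement and the signals of $r\ge0$ strain gauges at distinct points $l_s\in(0,l)$:
\begin{equation}\label{out}
y_0(t)=w(l_0,t),\qquad y_s(t)=w''(l_s,t),\quad s=1,\dots,r.
\end{equation}
We want a feedback~\eqref{fb} under which the energy
$$
{\cal E}=\frac12\int_0^l\left(\rho\dot w^2+EI(w'')^2\right)dx+\frac12\left.\left(m\dot w^2+\varkappa w^2\right)\right|_{x=l_0}
$$
tends to zero for every initial state of finite energy.

\section{Spectral problem and Galerkin approximations}
Equip $H=L^2(0,l)\times{\mathbb R}$ with the norm $\|(W,p)\|_H^2=\int_0^l\rho W^2dx+mp^2$. The space $H^2(0,l)\cap H^1_0(0,l)$ is densely and compactly embedded in $H$ by $W\mapsto(W,W(l_0))$. Hence the form $\int_0^lEI(W'')^2dx+\varkappa W(l_0)^2$ defines a positive self-adjoint operator $\cal L$ with compact inverse. Let $\omega_j^2$ be its eigenvalues, $0<\omega_1\le\omega_2\le\dots$, and let $W_j$ be an orthonormal basis of eigenfunctions. With $\mu_j=(\rho\omega_j^2/EI)^{1/4}$, we have
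\begin{equation}\label{eig}
W_j(x)=\left\{\begin{array}{ll}
a_j^-\sin\mu_jx+h_j\dfrac{\sinh\mu_jx}{\sinh\mu_jl_0},&x\le l_0,\\[3mm]
a_j^+\sin\mu_j(l-x)+h_j\dfrac{\sinh\mu_j(l-x)}{\sinh\mu_j(l-l_0)},&x\ge l_0.
\end{array}\right.
\end{equation}
The coefficient $h_j$ is the same on both sides because $W_j+\mu_j^{-2}W_j''$ is continuous.

Write $w=\sum_jq_j(t)W_j(x)$, $\xi_j=\omega_jq_j$, $\eta_j=\dot q_j$. Then $2{\cal E}=\sum_j(\xi_j^2+\eta_j^2)$, and system~\eqref{beam},~\eqref{out} becomes
\begin{equation}\label{modal}
\dot\xi_j=\omega_j\eta_j,\qquad\dot\eta_j=-\omega_j\xi_j+b_j^Tu,\qquad y=\sum_{j=1}^\infty c_j\xi_j.
\end{equation}
The components of $b_j$ are $W_j(l_0)$ and $\int_0^l\psi_i''W_j\,dx$. The components of $\omega_jc_j$ are $W_j(l_0)$ and $W_j''(l_s)$.

{\bf Lemma~1.}
{\em We have $\sum_j|b_j|^2<\infty$. Moreover, there is a constant $c$ such that $\int_0^1|y|^2dt\le c\,{\cal E}$ for every solution of~\eqref{modal} with $u=0$ and finitely many nonzero modes.}

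{\bf Proof.}
The components of $b_j$ are the Fourier coefficients of the elements $(0,1/m)$ and $(\psi_i''/\rho,0)$ of $H$. This gives the first claim.

The $L^2$ norms of $W_j$ and $\mu_j^{-2}W_j''$ do not exceed $\rho^{-1/2}$. Since $W_j-\mu_j^{-2}W_j''$ is twice the trigonometric part of~\eqref{eig}, the sequences $a_j^\pm$ are bounded. So is $h_j=W_j(l_0)-a_j^-\sin\mu_jl_0$. Therefore $\max_x|W_j''(x)|=O(\omega_j)$, and the sequence $c_j$ is bounded.

On the hyperplane $W(l_0)=0$, the two quadratic forms defining $\cal L$ coincide with those of the beam without a shaker, whose frequencies are $\sqrt{EI/\rho}\,(\pi n/l)^2$. By the min-max principle, the two eigenvalue counting functions differ by at most one. Thus the numbers $\pm\omega_j$ split into finitely many sequences $(\nu_n)$ with gaps at least one. For each of them, the upper Ingham inequality~\cite{Ingham} gives $\int_0^1|\sum x_ne^{i\nu_nt}|^2dt\le{\rm const}\sum|x_n|^2$. The second claim follows.
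$\square$

{\em Remark.} Retain the modes $j\le N$ in~\eqref{modal} and apply any feedback~\eqref{fb}. The matrix of the resulting system has zero diagonal, so its fundamental matrix has determinant one by Liouville's formula. Hence no Galerkin approximation of the beam can be asymptotically stabilized by~\eqref{fb}.

\section{Operator form of the closed-loop system}
From now until section~8, we consider a general system
\begin{equation}\label{sys}
\dot z=Az+Bu,\qquad y=Cz,\qquad u\in{\mathbb R}^{n_u},\ y\in{\mathbb R}^{n_y},
\end{equation}
in an infinite-dimensional real Hilbert space $X$. Operators are extended to the complexification of $X$ without change of notation. Our first standing assumption is the following.

\begin{itemize}
\item[(A1)] The operator $A$ is skew-adjoint and has a compact inverse.
\end{itemize}

Let $U(t)=e^{tA}$, and let $i\Sigma$ be the spectrum of $A$, so that $\Sigma=-\Sigma\subset{\mathbb R}\setminus\{0\}$. We denote by $X_\omega$ the complex eigenspace for $i\omega$ and by $P_\omega$ the orthogonal projection onto it, with $P_\omega=0$ for $\omega\notin\Sigma$. Put $\Pi_N=\sum_{|\omega|\le N}P_\omega$. Let $\F$ be the linear span of all $X_\omega$. The second standing assumption says that the inputs are bounded, the outputs are admissible, and redundant channels have been discarded.

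\begin{itemize}
\item[(A2)] The linear map $B:{\mathbb R}^{n_u}\to X$ is injective. The linear map $C:\F\to{\mathbb C}^{n_y}$ is real on real vectors, has linearly independent components, and satisfies $\int_0^1|CU(t)z|^2dt\le c\|z\|^2$ for $z\in\F$.
\end{itemize}

By (A2), the map $z\mapsto CU(\cdot)z$ extends to a bounded operator from $X$ to $L^2(0,T)$ for every $T$. In particular, $g(t)=CU(t)B$ is locally square integrable. For $z_0\in X$ and $u\in L^2_{loc}$, the state and the output are defined by
$$
z(t)=U(t)z_0+\int_0^tU(t-\tau)Bu(\tau)\,d\tau,\qquad
y(t)=CU(t)z_0+\int_0^tg(t-\tau)u(\tau)\,d\tau.
$$
Since $\Pi_Nz_0\to z_0$ and $\Pi_NB\to B$, we have
\begin{equation}\label{ylim}
C\Pi_Nz(\cdot)\to y\quad\text{in }L^2(0,T)\quad\text{as }N\to\infty.
\end{equation}
Thus the output is determined by the trajectory, and a solution can be restarted at any time.

A {\em gain} is a locally bounded measurable function $K:[0,\infty)\to{\mathbb R}^{n_u\times n_y}$. Substituting~\eqref{fb} gives a Volterra equation for $y$. It is uniquely solvable in $L^2(0,T)$ by the contraction principle with an exponential weight, and its solution depends boundedly on $z_0$. We write the closed-loop solution as $z(t)=\Phi_K(t)z_0$ and put $\Psi_K(t)=U(-t)\Phi_K(t)$. Then
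\begin{equation}\label{Psi}
\Psi_K(t)z_0=z_0+\int_0^tU(-\tau)BK(\tau)y(\tau)\,d\tau.
\end{equation}
The map $u\mapsto\int_{t_1}^{t_2}U(-\tau)Bu(\tau)\,d\tau$ on $L^2(t_1,t_2)$ has Hilbert--Schmidt norm $\sqrt{t_2-t_1}\,\|B\|_{HS}$. Consequently, $\Psi_K(t)-I$ is compact and depends continuously on $t$ in the operator norm. Splitting $[0,t]$ into short intervals shows also that $\Psi_K(t)$ is invertible.

Compactness implies $\|\Phi_K(t)\|\ge1$, so uniform decay is impossible (cf.~\cite{Gibson}). We call $K$ {\em stabilizing} if $\Phi_K(t)z_0\to0$ as $t\to\infty$ for every $z_0\in X$. Its {\em overshoot} is $\sup_{t\ge0}\|\Phi_K(t)\|^2$. This number is finite by the uniform boundedness principle, so a stabilizing gain makes the origin stable in the sense of Lyapunov. Our criteria involve the modal controllability and observability condition:

\begin{itemize}
\item[(A3)] For every $\omega\in\Sigma$, the map $P_\omega B:{\mathbb C}^{n_u}\to X_\omega$ is onto, and $C$ is injective on $X_\omega$.
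\end{itemize}

We call system~\eqref{sys} {\em scalar Hamiltonian} if
$$
n_u=n_y=1\quad\text{and}\quad C(P_\omega+P_{-\omega})B=0\quad\text{for all }\omega\in\Sigma.
$$
If such a system satisfies (A3), its eigenvalues are simple. In each real modal plane, choose suitably oriented orthonormal coordinates $(\xi_j,\eta_j)$ with the $\eta_j$-axis along the projection of $B$. The system then takes the form~\eqref{modal} with nonzero scalars $b_j$ and $c_j$. We associate with it the bilinear form
\begin{equation}\label{Omega}
\Omega(z,z')=\sum_j\frac{c_j}{b_j}\left(\xi_j\eta_j'-\eta_j\xi_j'\right),
\end{equation}
which is defined whenever one of the arguments belongs to $\F$. This form is invariant under $U(t)$, and $\Omega(z,B)=Cz$ for $z\in\F$.

\section{Motions generated by small gains}
A {\em pulse} is a smooth gain with compact support in $(0,\infty)$, extended by zero to negative times. For a pulse $K$, the operator $\Psi_K(t)$ is constant for large $t$. We denote its final value by $\Psi_K(\infty)$.

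{\bf Lemma~2.}
{\em Let $K_1$, $K_2$ be pulses and $\delta>0$. There are arbitrarily large $T$ such that the pulse $K=K_1+K_2(\cdot-T)$ satisfies $\Psi_K=\Psi_{K_1}$ on $[0,T]$ and
$$
\|\Psi_K(T+t)-\Psi_{K_2}(t)\Psi_{K_1}(\infty)\|\le\delta\quad\text{for all }t\ge0.
$$}

{\bf Proof.}
If $T$ lies beyond the support of $K_1$, then
$$
\Psi_K(T+t)=U(-T)\Psi_{K_2}(t)U(T)\Psi_{K_1}(\infty).
$$
By Dirichlet's theorem on simultaneous approximation, there are $T_n\to\infty$ such that $e^{i\omega T_n}\to1$ for each $\omega\in\Sigma$. Thus $U(\pm T_n)\to I$ strongly, and $U(-T_n)QU(T_n)\to Q$ in norm for every compact $Q$. The convergence is uniform on the norm-compact set $\{\Psi_{K_2}(t)-I:t\ge0\}$.
$\square$

Let $\g$ be the set of compact operators $Q$ on $X$ with the following property: for all $h\in{\mathbb R}$ and $\delta>0$, there is a pulse $K$ such that
\begin{equation}\label{track}
\sup_t|K(t)|\le\delta,\qquad\|\Psi_K(\infty)-e^{hQ}\|\le\delta,\qquad
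\sup_{t\ge0}\,\min_{0\le\theta\le1}\|\Psi_K(t)-e^{\theta hQ}\|\le\delta.
\end{equation}
Put $\gc=\g+i\g$.

{\bf Lemma~3.}
{\em The set $\g$ is a norm-closed real Lie algebra. For every $\nu\in{\mathbb R}$ and every constant matrix $K\in{\mathbb C}^{n_u\times n_y}$, the series
\begin{equation}\label{Gnu}
G_\nu(K)=\sum_{\omega\in\Sigma}P_{\omega+\nu}BKCP_\omega
\end{equation}
converges in the Hilbert--Schmidt norm, and $G_\nu(K)\in\gc$.}

{\bf Proof.}
It is immediate from~\eqref{track} that $\g$ is closed and is invariant under multiplication by real numbers. Next, a compact operator $Q$ belongs to $\g$ if, for each $h$, there are pulses $K_n$ with
\begin{equation}\label{crit}
\sup_t|K_n(t)|\to0,\quad\sup_t\|\Psi_{K_n}(t)-I\|\to0,\quad\Psi_{K_n}(\infty)=I+\frac hnQ+o\Big(\frac1n\Big).
\end{equation}
Indeed, concatenate $n$ copies of $K_n$ by Lemma~2. During the $(j+1)$-st copy, the operator $\Psi$ is as close as we wish to $\Psi_{K_n}(\tau)\Psi_{K_n}(\infty)^j$, where $\tau$ is the time since that copy started. This product equals $e^{jhQ/n}+o(1)$ uniformly in $\tau$ and $0\le j<n$, which gives~\eqref{track}.

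Let $Q_1,Q_2\in\g$. To obtain~\eqref{crit} for $Q_1+Q_2$ and $[Q_1,Q_2]$, use the respective products
$$
e^{hQ_1/n}e^{hQ_2/n}\qquad\text{and}\qquad e^{aQ_1}e^{bQ_2}e^{-aQ_1}e^{-bQ_2},\quad|a|=|b|,\ ab=h/n.
$$
Each factor is realized by~\eqref{track}, and the pulses are concatenated by Lemma~2, always with $\delta=n^{-2}$. Hence $\g$ is a Lie algebra.

For a pulse $K$, define the Hilbert--Schmidt operator
$$
G[K]z=\int_0^\infty U(-t)BK(t)CU(t)z\,dt.
$$
By~\eqref{Psi} and the Volterra equation, the pulses $K_n=hK/n$ satisfy~\eqref{crit} with $Q=G[K]$. So $G[K]\in\g$, and $G[K]\in\gc$ for complex-valued pulses.

Now let $K$ be a constant matrix. Take $\chi\in C_c^\infty(0,\infty)$ with integral one, and put $\hat\chi(x)=\int\chi(t)e^{-ixt}dt$. Then
$$
P_{\omega'}G[e^{i\nu t}\chi K]P_\omega=\hat\chi(x)P_{\omega'}BKCP_\omega,\qquad x=\omega'-\omega-\nu.
$$
Replacing $\chi$ by $T^{-1}\int_0^T\chi(\cdot-\tau)\,d\tau$ multiplies this block by $T^{-1}\int_0^Te^{-ix\tau}d\tau$. This factor has modulus at most one, equals one for $x=0$, and tends to zero for $x\ne0$ as $T\to\infty$. Dominated convergence in the Hilbert--Schmidt norm proves the claims about~\eqref{Gnu}.
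$\square$

The next lemma reduces stabilization to the choice of a sequence in $\g$.

{\bf Lemma~4.}
{\em Let $Q_1,Q_2,\ldots\in\g$, and define $V(0)=I$ and $V(\theta)=e^{(\theta-n+1)Q_n}V(n-1)$ for $n-1\le\theta\le n$. Suppose that $\|V(\theta)\|\le\Lambda$ and $V(\theta)\to0$ strongly as $\theta\to\infty$. Then, for each $\varepsilon>0$, there is a smooth stabilizing gain with $|K(t)|\le\varepsilon$, $K(t)\to0$, and $\|\Phi_K(t)\|\le(1+\varepsilon)\Lambda$.}

{\bf Proof.}
We build $K$ from pulses with supports in successive intervals $(T_n,T_{n+1})$, where $T_1=0$ and $T_n\to\infty$. Once the first $n-1$ pulses are placed, their final value $\Psi_K(T_n)$ is known. Choose a pulse satisfying~\eqref{track} for $Q_n$ with $h=1$ and $\delta=\delta_n$, and append it by Lemma~2 with the same $\delta_n$. For $t\in(T_n,T_{n+1}]$, there is then $\theta(t)\in[n-1,n]$, with $\theta(T_{n+1})=n$, such that
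$$
\|\Psi_K(t)-V(\theta(t))V(n-1)^{-1}\Psi_K(T_n)\|\le\delta_n(1+\|\Psi_K(T_n)\|).
$$
Put $Y(t)=V(\theta(t))^{-1}\Psi_K(t)$ and $Y(0)=I$. Since $V^{-1}$ is bounded on $[n-1,n]$, we can take $\delta_n\le\varepsilon2^{-n}$ so small that $\|Y(t)-Y(T_n)\|\le\varepsilon2^{-n}$ on $(T_n,T_{n+1}]$. Thus $\|Y(t)\|\le1+\varepsilon$, and $Y(t)$ converges in norm as $t\to\infty$. The assertions follow from $\Phi_K(t)=U(t)V(\theta(t))Y(t)$.
$\square$

\section{The Lie algebra of the closed-loop system}
Throughout this section, (A3) is assumed. Let $\F'$ be the space of complex linear functionals $\phi$ such that $\phi=\phi\Pi_N$ for some $N$. We write $z\otimes\phi$ for the operator $x\mapsto\phi(x)z$.

By (A3), none of the matrices $CP_\omega B$, $\omega\in\Sigma$, is zero. As $\Sigma$ is countable, we can fix $v\in{\mathbb R}^{n_u}$ and $\gamma\in{\mathbb R}^{n_y}$ such that $d_\omega=\gamma^TCP_\omega Bv\ne0$ for all $\omega\in\Sigma$. Put
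$$
e_\omega=P_\omega Bv,\qquad f_\omega=d_\omega^{-1}\gamma^TCP_\omega,\qquad
G_\nu=G_\nu(v\gamma^T)=\sum_{\omega,\,\omega+\nu\in\Sigma}d_\omega\,e_{\omega+\nu}\otimes f_\omega.
$$
The families $e_\omega$ and $f_\omega$ are biorthogonal, and
\begin{equation}\label{adG}
[G_0,e_\omega\otimes f_{\omega'}]=(d_\omega-d_{\omega'})\,e_\omega\otimes f_{\omega'}.
\end{equation}
We have $d_{-\omega}=\overline{d_\omega}$. Also $d_\omega\to0$ as $|\omega|\to\infty$, since $G_0$ is compact and $G_0e_\omega=d_\omega e_\omega$. If the frequencies are resonant, $G_\nu$ may couple many pairs of modes. We first isolate one pair.

{\bf Lemma~5.}
{\em There are distinct $\alpha,\beta\in\Sigma$ such that $e_\alpha\otimes f_\beta$ and $e_\beta\otimes f_\alpha$ belong to $\gc$. For a scalar Hamiltonian system, one can take $\beta=-\alpha$.}

{\bf Proof.}
The set ${\cal D}=\{d_\omega\}\cup\{0\}$ is compact, and its nonzero points are isolated. Take $d,d^0\in{\cal D}$ at the maximal distance, with $d\ne0$. If $a,b\in{\cal D}$ and $a-b=d-d^0$, then
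$$
|a-d^0|^2+|d-b|^2=2|d-d^0|^2+2|a-d|^2,
$$
whence $(a,b)=(d,d^0)$. If $d^0\ne0$, put $d'=d^0$. If $d^0=0$, take $d'\in{\cal D}\setminus\{0,d\}$ close to zero. By compactness, any representation $d-d'=a-b$ in $\cal D$ then has $a$ close to $d$, and so $a=d$. In both cases, $d-d'$ has a unique representation as a difference of elements of $\cal D$.

Let $\alpha$ be the largest $\omega$ with $d_\omega=d$, and let $\beta$ be the smallest $\omega$ with $d_\omega=d'$. Put $\nu=\alpha-\beta$ and $\delta_\omega=d_{\omega+\nu}-d_\omega$ for $\omega,\omega+\nu\in\Sigma$. If $\delta_\omega=\delta_\beta$, then $\omega+\nu\le\alpha$ and $\omega\ge\beta$, so $\omega=\beta$. Choose a polynomial $q$ with $q(\delta_\beta)=1$ that vanishes at the finitely many other $\delta_\omega$ with $|\delta_\omega|>|\delta_\beta|/2$. The terms of $G_\nu$ are orthogonal in the Hilbert--Schmidt inner product. Therefore~\eqref{adG} gives
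$$
(\delta_\beta^{-1}\ad G_0)^n\,q(\ad G_0)\,G_\nu\to d_\beta\,e_\alpha\otimes f_\beta\quad\text{as }n\to\infty.
$$
Thus $e_\alpha\otimes f_\beta\in\gc$. The same argument for $G_{-\nu}$ yields $e_\beta\otimes f_\alpha\in\gc$.

In the scalar Hamiltonian case, $d_{-\omega}=-d_\omega$ and ${\cal D}=-{\cal D}\subset i{\mathbb R}$. Hence $d'=-d$ and $\beta=-\alpha$.
$\square$

Below we write $e_+=e_\alpha$, $e_-=e_\beta$, $f_+=f_\alpha$, $f_-=f_\beta$, and $E_\pm=e_\pm\otimes f_\mp$.

{\bf Lemma~6.}
{\em If system~\eqref{sys} is not scalar Hamiltonian, then $\g$ consists of all compact operators on $X$.}

{\bf Proof.}
{\em Step 1: a linear relation.} Put $P_Z=I-e_+\otimes f_+-e_-\otimes f_-$, $Z=P_Z\F$, and $Z'=\{\phi P_Z:\phi\in\F'\}$. The pairing between $Z$ and $Z'$ is nondegenerate. For $(z,\phi)\in Z\times Z'$, let $L(z,\phi)=z\otimes f_-+e_+\otimes\phi$, and consider the linear space
$$
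\Gamma=\{(z,\phi)\in Z\times Z':L(z,\phi)\in\gc\}.
$$
The operator $E_0=[E_+,E_-]=e_+\otimes f_+-e_-\otimes f_-$ belongs to $\gc$, and $\ad E_0$ is diagonalizable with eigenvalues $0,\pm1,\pm2$. Its spectral projection for the eigenvalue $1$ is a polynomial in $\ad E_0$, so it preserves $\gc$. Applying this projection to $[G_\nu(K),E_+]$, we get
\begin{equation}\label{pairs}
\left(P_ZP_{\alpha+\nu}BKCe_+,\ -f_-BKCP_{\beta-\nu}P_Z\right)\in\Gamma
\end{equation}
for all $\nu$ and $K$. Since $Ce_+\ne0$ and $f_-B\ne0$, condition (A3) shows that $\Gamma$ projects onto $Z$ and onto $Z'$.

{\em Step 2: $\Gamma$ contains a nonzero pair of the form $(z,0)$ or $(0,\phi)$.} Suppose that it does not.

If $n_u\ge2$, take $K=v'\gamma^T$ in~\eqref{pairs}, where $v'\in{\mathbb C}^{n_u}$ and $f_-Bv'=0$. The second component vanishes for all $\nu$, and hence so does the first. This means that $Bv'\in{\mathbb C}e_+$. Such $v'$ form a space of dimension $n_u-1$, and $B$ is injective. Therefore $n_u=2$ and $e_+\in B{\mathbb C}^2$. The conjugate vector $\overline{e_+}\in X_{-\alpha}$ also lies in $B{\mathbb C}^2$. Thus $B{\mathbb C}^2\subset X_\alpha+X_{-\alpha}$, contrary to (A3).

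If $n_y\ge2$, take $K=v\gamma'^T$ with $\gamma'^TCe_+=0$. In the same way, $\gamma'^TC\in{\mathbb C}f_-$. The components of $C$ therefore lie in the span of $f_-$ and its conjugate, which again contradicts (A3).

It remains to consider $n_u=n_y=1$. For $\omega\in\Sigma\setminus\{\alpha,\beta\}$ and $\omega'=\alpha+\beta-\omega$, we have
$$
[G_{\omega-\alpha},E_+]=d_\alpha\,e_\omega\otimes f_\beta-d_{\omega'}\,e_\alpha\otimes f_{\omega'},
$$
where the last term is absent if $\omega'\notin\Sigma$. By our supposition, the first term does not belong to $\gc$. So $\omega'\in\Sigma$, and both terms have the same eigenvalue in~\eqref{adG}; otherwise $\ad G_0$ would separate them. Thus $d_\omega+d_{\omega'}=d_\alpha+d_\beta$, and this holds trivially for $\omega=\alpha,\beta$ too. Letting $|\omega|\to\infty$ gives $d_\alpha+d_\beta=0$. Hence $d_{\omega+\alpha+\beta}=-d_{-\omega}$ for all $\omega\in\Sigma$. In particular, $|d_\omega|$ is invariant under the shift by $\alpha+\beta$. Since $0\ne d_\omega\to0$, we conclude that $\alpha+\beta=0$ and $d_\omega+d_{-\omega}=0$. So the system is scalar Hamiltonian, which was excluded.

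{\em Step 3: $\Gamma=Z\times Z'$.} For $(z,\phi)\in\Gamma$, the algebra $\gc$ contains
\begin{align*}
L'(z,\phi)&=[E_-,L(z,\phi)]=e_-\otimes\phi-z\otimes f_+,\\
J(z,\phi)&=[L(z,\phi),L'(z,\phi)]=2z\otimes\phi-\phi(z)(e_+\otimes f_++e_-\otimes f_-).
\end{align*}
Suppose that $(0,\phi_0)\in\Gamma$ with $\phi_0\ne0$. The identity
$$
[e_+\otimes\phi_0,J(z,\phi)]=2\phi_0(z)\,e_+\otimes\phi+\phi(z)\,e_+\otimes\phi_0
$$
shows that $(0,\phi)\in\Gamma$ whenever $(z,\phi)\in\Gamma$ and $\phi_0(z)\ne0$. By Step~1, these pairs form the complement of a hyperplane in $\Gamma$, so they span $\Gamma$. Using Step~1 again, we obtain $\{0\}\times Z'\subset\Gamma$ and then $\Gamma=Z\times Z'$. If instead $(z_0,0)\in\Gamma$ with $z_0\ne0$, the same conclusion follows from
$$
[J(z,\phi),z_0\otimes f_-]=2\phi(z_0)\,z\otimes f_-+\phi(z)\,z_0\otimes f_-.
$$

{\em Step 4: removal of the trace.} The operators $E_0$, $E_\pm$, $L(z,\phi)$, $L'(z,\phi)$ and $J(z,\phi)$ span all traceless elements of $\F\otimes\F'$. For any $Q\in\F\otimes\F'$, the operator
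$$
Q-\frac{{\rm tr}\,Q}{{\rm rank}\,\Pi_N}\,\Pi_N
$$
is traceless and tends to $Q$ in norm as $N\to\infty$. Hence $\gc$ contains $\F\otimes\F'$, and therefore all compact operators. Taking real parts completes the proof.
$\square$

{\bf Lemma~7.}
{\em If system~\eqref{sys} is scalar Hamiltonian, then $\g$ contains every real operator $Q$ such that $Q=\Pi_NQ\Pi_N$ for some $N$ and
\begin{equation}\label{sp}
\Omega(Qz,z')=\Omega(Qz',z),\qquad z,z'\in\F.
\end{equation}}

{\bf Proof.}
For $a,b\in\F$, put $a\circ b=a\otimes\Omega(b,\cdot)+b\otimes\Omega(a,\cdot)$. These operators satisfy~\eqref{sp}. Since $\Omega$ is nondegenerate on the range of $\Pi_N$, every $Q$ in the statement is a linear combination of them. Any bounded operator $Q$ that preserves $\F$ and satisfies~\eqref{sp} obeys
\begin{equation}\label{der}
[Q,a\circ b]=Qa\circ b+a\circ Qb.
\end{equation}
The form $\Omega$ vanishes on $X_\omega\times X_{\omega'}$ unless $\omega'=-\omega$. Thus, for $z\in X_\omega$ and $z'\in X_{\omega'}$, the number $\Omega(G_\nu z,z')$ equals $-\gamma v\,(Cz)(Cz')$ if $\omega+\omega'+\nu=0$, and is zero otherwise. So $G_\nu$ satisfies~\eqref{sp}.

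The eigenvalues are simple and $\beta=-\alpha$, so $e_\pm\circ e_\pm$ is a multiple of $E_\pm$. The vectors $G_\nu e_+$, $\nu\in{\mathbb R}$, span $\F$, and so do the vectors $G_\nu e_-$. Hence~\eqref{der} gives $e_\pm\circ z\in\gc$ for all $z\in\F$. Finally,
$$
[e_+\circ z,e_-\circ z']=\Omega(e_+,e_-)\,z\circ z'+\Omega(z,e_-)\,e_+\circ z'+e_-\circ\big((e_+\circ z)z'\big).
$$
As $\Omega(e_+,e_-)\ne0$, we get $z\circ z'\in\gc$ for all $z,z'\in\F$.
$\square$

\section{Output feedback design}
We can now decide stabilizability for every system satisfying (A1) and (A2).

{\bf Theorem~1.}
{\em Let system~\eqref{sys} satisfy (A1) and (A2). If a stabilizing gain exists, then (A3) holds. Conversely, suppose that (A3) holds and the system is not scalar Hamiltonian. Then, for each $\varepsilon>0$, there is a smooth gain with $|K(t)|\le\varepsilon$ and $K(t)\to0$ such that every solution of~\eqref{sys},~\eqref{fb} satisfies
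\begin{equation}\label{goal}
\sup_{t\ge0}\|z(t)\|^2\le(1+\varepsilon)\|z(0)\|^2,\qquad\lim_{t\to\infty}\|z(t)\|=0.
\end{equation}}

{\bf Proof.}
If $0\ne x\in X_\omega$ and $Cx=0$, then ${\rm Re}\,(e^{i\omega t}x)$ is a nondecaying solution for every gain. If $0\ne x\in X_\omega$ is orthogonal to the range of $B$, then $|\langle z(t),x\rangle|$ is constant along every solution. Thus (A3) is necessary.

For the converse, $A^{-2}\in\g$ by Lemma~6. The operator $e^{\theta A^{-2}}$ acts on $X_\omega$ as multiplication by $e^{-\theta/\omega^2}$. It is therefore a contraction that tends strongly to zero. Apply Lemma~4 with $Q_n=A^{-2}$, $\Lambda=1$ and a smaller $\varepsilon$.
$\square$

For a scalar Hamiltonian system satisfying (A3), written in the form~\eqref{modal}, put $\sigma_j=|c_j/b_j|$. Consider the following property of a number $M>1$:
\begin{equation}\label{window}
\text{for every }R>\inf_j\sigma_j,\text{ there are infinitely many }j\text{ with }R<\sigma_j\le MR.
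\end{equation}
Let $\Theta$ be the infimum of such $M$, with $\Theta=\infty$ if there are none.

{\bf Theorem~2.}
{\em Let system~\eqref{sys} be scalar Hamiltonian and satisfy (A1)--(A3). A stabilizing gain exists if and only if $\Theta<\infty$. In this case,
$$
\inf_{K\ {\rm stabilizing}}\ \sup_{t\ge0}\|\Phi_K(t)\|^2=\Theta.
$$
For any $\varepsilon>0$, the infimum is unchanged if $K$ is required to be smooth, with $|K(t)|\le\varepsilon$ and $K(t)\to0$.}

{\bf Proof.}
{\em Upper bound.} Let $M$ satisfy~\eqref{window}, let $\delta>0$, and put $M'=(1+\delta)M$. Introduce the coordinates $\zeta_j=\sqrt{\sigma_j}\,(\xi_j,\pm\eta_j)\in{\mathbb R}^2$, where the sign is that of $c_j/b_j$. Then
$$
\Omega(z,z')=\sum_j\det(\zeta_j,\zeta_j'),\qquad\|z\|^2=\sum_j|\zeta_j|^2/\sigma_j.
$$
For $j\ne j'$, the rotations
$$
(\zeta_j,\zeta_{j'})\mapsto(\zeta_j\cos\vartheta-\zeta_{j'}\sin\vartheta,\ \zeta_j\sin\vartheta+\zeta_{j'}\cos\vartheta),\qquad0\le\vartheta\le\pi/2,
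$$
preserve $\Omega$, so their generator belongs to $\g$ by Lemma~7. At $\vartheta=\pi/2$, the contents of the two modes have been exchanged, up to sign. We construct the path $V$ of Lemma~4 from such exchanges. After each exchange, every mode contains one of the initial vectors $\zeta_p(0)$, up to sign. We call $p$ its label.

Select the labels in the order $1;\,1,2;\,1,2,3;\,\dots$. If the selected label is in mode $j$, exchange this mode with a mode $j'$ that has taken part in no earlier exchange and satisfies
$$
(1+\delta)\sigma_j<\sigma_{j'}\le M'\sigma_j.
$$
Such a partner exists by~\eqref{window}. Let the level $\ell_p(\theta)$ be the value of $\sigma$ at the mode containing the label $p$. During an exchange, assign the smaller value $\sigma_j$ to both labels involved. Since the rotation preserves $|\zeta_j|^2+|\zeta_{j'}|^2$, we have
$$
\|V(\theta)z(0)\|^2\le\sum_p|\zeta_p(0)|^2/\ell_p(\theta).
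$$
The level of a label drops only when it serves as the partner. This can happen only in its first exchange, and the drop is by a factor of at most $M'$. Each time the label is selected, its level grows by a factor greater than $1+\delta$. Thus $\ell_p(\theta)\ge\sigma_p/M'$ and $\ell_p(\theta)\to\infty$. It follows that $\|V(\theta)\|^2\le M'$, and $V(\theta)\to0$ strongly by dominated convergence. Lemma~4 now gives gains of the required kind whose overshoot exceeds $\Theta$ by as little as we wish.

{\em Lower bound.} Let $K$ be any stabilizing gain, $\Lambda=\sup_t\|\Phi_K(t)\|$, and $M>\Lambda^2$. We must prove~\eqref{window}. For two closed-loop solutions $z$ and $z'$, with inputs $u=Ky$ and $u'=Ky'$, equations~\eqref{modal} and~\eqref{Omega} give
$$
\frac d{dt}\,\Omega(\Pi_Nz,\Pi_Nz')=(C\Pi_Nz)u'-(C\Pi_Nz')u.
$$
By~\eqref{ylim}, the right-hand side tends to zero in $L^1(0,t)$ as $N\to\infty$. Fix $t$, and write $\Psi=\Psi_K(t)$, $\Xi=\Psi^{-1}$. Taking $z(0)=\Xi x$ and $z'(0)=x'$ with real $x,x'\in\F$, we obtain
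\begin{equation}\label{cons}
\Omega(x,\Psi x')=\Omega(\Xi x,x').
\end{equation}
Both sides are finite sums, so no boundedness of $\Omega$ is needed.

Suppose that $R>\inf_j\sigma_j$ and that $\sigma_j\in(R,MR]$ for only finitely many $j$. Let $\Pi$ be the orthogonal projection onto these modes. Decompose $X=X^0\oplus X^1$, where $X^0\ne\{0\}$ is the closed span of the modes with $\sigma_j\le R$ and $X^1$ is its orthogonal complement. Denote the corresponding blocks of $\Psi$ and $\Xi$ by $\Psi_{ab}$ and $\Xi_{ab}$.

Write $\Omega(x,x')=\langle Sx,x'\rangle$, so that $S$ acts in the $j$-th modal plane as $\sigma_j$ times a quarter turn. Let $S_0$ and $S_1$ be its parts in $X^0$ and $X^1$. Then $\|S_0\|\le R$ and $\|S_1^{-1}\|\le1/R$. By density,~\eqref{cons} yields two identities between bounded operators:
$$
S_0\Xi_{00}=\Psi_{00}^*S_0,\qquad\Xi_{10}=S_1^{-1}\Psi_{01}^*S_0.
$$
Since $\Psi\Xi=I$, the second identity gives
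$$
\Psi_{00}\Xi_{00}=I-\Delta,\qquad\Delta=\Psi_{01}S_1^{-1}\Psi_{01}^*S_0.
$$
Separating the modes with $\sigma_j>MR$ from those in the range of $\Pi$, we find
$$
\|\Delta\|\le\Lambda^2/M+\|\Psi\Pi\|^2.
$$
The last term tends to zero as $t\to\infty$, because $K$ is stabilizing and $\Pi$ has finite rank. So there is $\kappa<1$ such that $\|\Delta\|\le\kappa$ for all large $t$.

For these $t$, the operator $\Psi_{00}$ is onto. It is a compact perturbation of the identity, so it is invertible by the Fredholm alternative, and $\Psi_{00}^{-1}=\Xi_{00}(I-\Delta)^{-1}$. The first identity now gives $S_0=\Psi_{00}^*S_0(I-\Delta)^{-1}\Psi_{00}$. Consequently,
$$
\|S_0x\|\le\frac{\Lambda R}{1-\kappa}\,\|\Phi_K(t)x\|\to0\quad\text{for every }x\in X^0.
$$
This is impossible, as $S_0\ne0$. Thus~\eqref{window} holds for every $M>\Lambda^2$, and $\Theta\le\Lambda^2$.
$\square$

{\em Remark.} A scalar Hamiltonian system is not stabilizable if the sequence $\sigma_j$ is bounded or tends to infinity. In particular, it cannot be stabilized from the displacement collocated with its actuator, since then $\sigma_j=1/\omega_j$. The next section shows that moving a sensor away from the actuator can make stabilization possible.

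\section{Stabilization of the beam}
By Lemma~1, system~\eqref{beam},~\eqref{out} has bounded inputs and admissible outputs in the space $X=\ell^2\times\ell^2$, where $\|z\|^2=2{\cal E}$. It clearly satisfies (A1). The operator $B$ is injective because the $\psi_i''$ are linearly independent. The functionals~\eqref{out} are continuous in the graph norm of $\cal L$ and are linearly independent on $C_c^\infty(0,l)\subset D({\cal L})$. They are therefore linearly independent on the span of the $W_j$, and (A2) holds. For simple eigenvalues, (A3) means that $b_j\ne0$ and $c_j\ne0$ for all $j$. The condition $c_j\ne0$ is the one used in~\cite[Lemma~3]{ZK21}.

{\bf Theorem~3.}
{\em The following statements hold for the beam~\eqref{beam}.
\begin{itemize}
\item[(a)] Let the output be~\eqref{out}, and let $k+r\ge1$. A stabilizing gain exists if and only if (A3) holds. In this case, for each $\varepsilon>0$, property~\eqref{goal} is achieved by a smooth gain with $|K(t)|\le\varepsilon$ and $K(t)\to0$. If $l_0/l$ is irrational, then (A3) holds for all positions of the gauges.
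\item[(b)] Let $k=0$, and let the only output be either $w(l_0,t)$ or $w''(l_0,t)$. Then no stabilizing gain exists.
\item[(c)] Let $k=0$, let $l_0/l$ be irrational, and let the only output be $w''(l_1,t)$. For all $l_1$ in a dense $G_\delta$ subset of $(0,l)$, there are stabilizing gains with the properties listed in (a).
\end{itemize}}

{\bf Proof.}
(a) The system has at least two inputs or at least two outputs, so Theorem~1 applies. If an eigenfunction vanishes at $l_0$, then its third derivative has no jump there. It is then a multiple of $\sin(\pi nx/l)$, and $l_0/l$ is rational. Hence, for irrational $l_0/l$, all eigenvalues are simple and $W_j(l_0)\ne0$ for all $j$. This gives (A3).

(b) The system is scalar Hamiltonian, and by Theorem~1 we may assume (A3). For the output $w(l_0,t)$, we have $\sigma_j=1/\omega_j$, so $\Theta=\infty$. For a gauge at the point $x$, we have
$$
\sigma_j(x)=\sqrt{\frac{\rho}{EI}}\ \frac{|W_j''(x)|}{\mu_j^2\,|W_j(l_0)|}.
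$$
Since $W_j'$ is continuous, the jump of $W_j'''$ at $l_0$ equals that of $W_j'''+\mu_j^2W_j'$. By~\eqref{eig}, the interface condition becomes
$$
2\mu_j^3h_j\big(\coth\mu_jl_0+\coth\mu_j(l-l_0)\big)=\frac{\varkappa-m\omega_j^2}{EI}\,W_j(l_0).
$$
As $\omega_j^2=EI\mu_j^4/\rho$, it follows that
\begin{equation}\label{hj}
|h_j|/|W_j(l_0)|\to\infty.
\end{equation}
Now $\mu_j^{-2}W_j''(l_0)=2h_j-W_j(l_0)$, so $\sigma_j(l_0)\to\infty$ and again $\Theta=\infty$. Theorem~2 proves the claim.

(c) By the proof of (a), $W_j(l_0)\ne0$ for all $j$, and~\eqref{hj} holds. Formula~\eqref{eig} gives $|a_j^\pm|\ge|h_j|-|W_j(l_0)|$. Hence $|a_j^\pm|/|W_j(l_0)|\to\infty$ and $h_j=O(|a_j^\pm|)$. On each compact subinterval of $(0,l_0)$, we therefore have, uniformly,
$$
W_j''(x)=-\mu_j^2a_j^-\big(\sin\mu_jx+o(1)\big).
$$
A similar formula holds on $(l_0,l)$. So, on any fixed subinterval of $(0,l)$ and for large $j$, the continuous function $\sigma_j$ takes all values between zero and a number that tends to infinity with $j$. Consequently, for rational $0<R<R'$ and $n\in{\mathbb N}$, the open set
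$$
\{x\in(0,l):R<\sigma_j(x)<R'\text{ for some }j\ge n\}
$$
is dense. Each $W_j''$ has finitely many zeros, since both analytic expressions in~\eqref{eig} are nontrivial. Intersect the above sets and remove these zeros. By Baire's theorem, we obtain a dense $G_\delta$ set of points $l_1$ for which (A3) holds and $\Theta=1$. It remains to apply Theorem~2.
$\square$

\section{Conclusions and future work}
Theorems~1 and~2 characterize strong stabilizability by memoryless linear output feedback for all systems satisfying (A1) and (A2). Apart from modal controllability and observability, the only obstruction is the symplectic form of a scalar Hamiltonian system, and its effect on the overshoot is measured exactly by $\Theta$. For the beam of~\cite{ZK21} with at least one strain gauge or piezoelectric actuator, an observer is therefore unnecessary for strong stabilization whenever (A3) holds. This property cannot be seen in any Galerkin approximation.

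Our construction uses the exact modal data and long pauses between pulses. It gives no decay rate for smooth initial states and no guarantee of robustness to model errors. Obtaining such estimates is a natural next problem. Another is to allow unbounded input operators, for which the compactness used in Lemma~2 and Theorem~2 may fail.

\end{document}
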